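# On the Optimal Capacity of Transformers for Masked-Token Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing bounds on the memorization capacity of Transformers concern a fixed list of inputs. A masked language model faces a much longer list, because each training sequence can appear under exponentially many masks. We show that for any $N$ sequences of length $n$, a Transformer with $\tilde O(\sqrt{tN})$ parameters restores every sequence under every mask of at most $t$ tokens, whenever the visible tokens identify it. We also study models that must reject every input inconsistent with the corpus, for which $\tilde O(\sqrt{tN}+\min\{N,\sqrt{nN}\})$ parameters suffice. Both bounds are optimal up to logarithmic factors for Transformers with hardmax. Completing a corpus thus requires only a short sketch of each sequence, while recognizing it requires storing the sequences.

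## 1 Introduction

Transformers (Vaswani et al., 2017) are often trained by hiding part of a sequence and predicting it from the rest. This is the objective of BERT (Devlin et al., 2019) and of masked diffusion models. Filling in blanks is also a natural test of whether a model has memorized a text.

The theory of memorization has mainly addressed a different task, in which each input is presented intact. Kajitsuka & Sato (2025) showed that $\tilde O(\sqrt N)$ parameters suffice to attach one label to each of $N$ sequences, and that $\tilde O(\sqrt{nN})$ suffice to label all $n$ tokens of each. These results cover masked prediction only if every masked version is treated as a new data point. The resulting bound is already about $\sqrt{nN}$ for one masked token, and it exceeds $\binom nt^{1/2}$ for $t$ of them.

This leaves a basic question unanswered. Every token of the corpus is the answer to some masked query, so one might expect that a model answering all queries must contain the corpus. The model must also recognize a sequence however the mask is placed, which is a search problem of its own.

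We determine the cost of this task up to logarithmic factors. It is $\sqrt{tN}$, which moves from the next-token rate at $t=1$ to the sequence-to-sequence rate at $t=n$. The upper bound holds for every corpus and all masks simultaneously. When the corpus is random and $t$ is well below $n$, no training sequence can be extracted from the weights of our model.

We then ask the model also to reject all inputs that fit no training sequence. For $n\le N$, this raises the cost to $\sqrt{nN}$, regardless of $t$. Our constructions work with either softmax or hardmax. Our lower bounds on the number of real parameters are for hardmax; for softmax we prove optimality only in terms of bit counts.

## 2 Related Work

### Memorization capacity

Park et al. (2021) memorized separated points with a sublinear number of parameters. Vardi et al. (2022) reached $\tilde O(\sqrt N)$ by bit extraction (Bartlett et al., 1998), matching the VC bound of Goldberg & Jerrum (1995). Yang & Yang (2026) studied the trade-off between width and depth.

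For Transformers, Kim et al. (2023) obtained $\tilde O(n+\sqrt{nN})$ parameters. This was improved by Kajitsuka & Sato (2025), the work closest to ours. Madden et al. (2024) and Alcalde et al. (2025) treated real-valued targets. All these bounds grow polynomially with the number of distinct inputs.

Lower bounds for hardmax Transformers have been obtained by shattering (Kajitsuka & Sato, 2025; Yang et al., 2026). Our lower bound for completion is of the same kind, and the one for rejection needs a finer count. Table 1 compares the results.

**Table 1.** Numbers of parameters, up to logarithmic factors. A dagger marks a lower bound for hardmax.

| Paper | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Kim et al. (2023) | seq-to-seq | $n+\sqrt{nN}$ | – |
| Kajitsuka & Sato (2025) | next-token | $\sqrt N$ | $\sqrt N$ |
| | seq-to-seq | $\sqrt{nN}$ | $\sqrt{nN}$ † |
| | applied to each mask | $\sqrt{tN\binom nt}$ or more | – |
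| **This paper** | $t$ masked tokens | $\sqrt{tN}$ | matching † |
| | with rejection | $\sqrt{tN}+\min\{N,\sqrt{nN}\}$ | matching † |

### Recall from partial information

Attention can act as an associative memory that stores its patterns explicitly (Ramsauer et al., 2021). Elgorni & Lucibello (2026) studied a minimal masked diffusion model as such a memory. Finding a stored string from a query with blanks is the partial match problem (Rivest, 1976), for which the data structure of Cole et al. (2004) has overhead exponential in $t$.

Our construction borrows several ideas:

- Storing a syndrome in place of a string underlies secure sketches (Dodis et al., 2008). The Hankel criterion for sparsity is used in sparse interpolation (Ben-Or & Tiwari, 1988).
- Modulus amplification is due to Toda (1991); see also Beigel & Tarui (1994). Abboud et al. (2015) and Chan & Williams (2016) applied low-degree polynomials to batches of matching queries.
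- Packing parallel computations by Chinese remaindering is standard in homomorphic encryption (Smart & Vercauteren, 2014).
- Fixing a short list of random trials follows Newman (1991).

## 3 Preliminaries

### 3.1 Notation

We write $[m]=\{1,\dots,m\}$ and $\sigma_R(z)=\max(0,z)$, and take logarithms to base two. There are $N\ge2$ sequences of length $n$ over a vocabulary of size $\omega\ge2$, and $t\in[n]$ bounds the number of masked tokens. The notation $\tilde O$ hides a fixed power of $\log(nN\omega)$.

### 3.2 Transformer block

We use the architecture of Kajitsuka & Sato (2025). A block applies the following two layers to a matrix with one column per token:

$$
\begin{aligned}
\mathcal F^{(\mathrm{SA})}(Z)&=Z+\sum_{h=1}^H W_h^{(O)}W_h^{(V)}Z\,\sigma\!\left[(W_h^{(K)}Z)^\top W_h^{(Q)}Z\right],\\
\mathcal F^{(\mathrm{FF})}(Z)_{:,k}&=Z_{:,k}+W^{(2)}\sigma_R\!\left(W^{(1)}Z_{:,k}+b^{(1)}\right)+b^{(2)}.
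\end{aligned}
$$

Here $\sigma$ is the column-wise softmax or hardmax. The latter divides unit weight equally among the maximal entries.

A Transformer $\mathcal N$ consists of $L$ blocks between two token-wise linear maps and outputs one number per token. Its **depth** is $L$. Its **width** is the largest of the embedding dimension, the total head size and the feed-forward dimension. The number of parameters $W$ counts all entries of all matrices and biases.

An attention layer is **uniform** if its key matrices vanish, in which case softmax and hardmax both average over the tokens. It is **active** if some $W_h^{(O)}$ is nonzero.

### 3.3 Bit complexity

The **bit complexity** of a model is the largest number of bits in one of its parameters. All weights in our constructions are integers.

## 4 Memorization Capacity under Masking

Section 4.1 defines the two tasks. Sections 4.2 and 4.3 give upper and lower bounds for each.

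### 4.1 Problem setting

A **corpus** is a list $x^{(1)},\dots,x^{(N)}\in[\omega]^n$. We use $0$ as the mask symbol. A **$t$-masked input** is a vector $y\in\{0,\dots,\omega\}^n$ whose mask $E=\{k:y_k=0\}$ has at most $t$ elements. The Transformer receives the tokens $(y_k,k)\in\mathbb R^2$, and we denote its output by $\mathcal N(y)\in\mathbb R^n$.

The sequence $x^{(i)}$ **matches** $y$ if $x^{(i)}_k=y_k$ for all $k\notin E$. If there is a match, $i(y)$ denotes the smallest matching index.

**Definition 4.1 (Completion).** A Transformer **$t$-completes** the corpus if $\mathcal N(y)=x^{(i(y))}$ for every $t$-masked input that has a match. It does so **with rejection** if, in addition, $\mathcal N(y)=0$ for every $t$-masked input without a match.

Such a model restores a training sequence whenever the visible tokens identify it. The rule for ambiguous inputs lets us avoid any assumption on the corpus. Our question is:

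*How large must a Transformer be to fill in all possible blanks in its training data?*

### 4.2 Masked-token prediction setting

#### 4.2.1 Upper bound

The length of the sequences enters only through logarithms.

**Theorem 4.1 (Masked-token prediction).** For every corpus and every $t\in[n]$, there is a Transformer of constant width, with depth and bit complexity $\tilde O(\sqrt{tN})$, that $t$-completes the corpus. All its attention layers are uniform. If $t\le N$, only two of them are active.

**Remark 4.1 (Word embeddings).** Suppose that words are instead given by bounded, polynomially separated vectors in $\mathbb R^d$, with the position as an extra coordinate. The network of Vardi et al. (2022) converts them to word ids with $\tilde O(d+\sqrt\omega)$ additional parameters.

At $t=1$, the model can supply any of the $nN$ tokens of the corpus from its context, although it is described by only $\tilde O(N)$ bits. It may reveal no complete sequence at all.

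**Corollary 4.1 (Completion without extraction).** Let the training sequences be independent, and suppose that none takes any value with probability above $2^{-h}$. Any procedure that reads the weights constructed in Theorem 4.1 and outputs one sequence produces a member of the corpus with probability at most $2^{-h+O(t\log(nN\omega))}$.

For uniformly random sequences, $h=n\log\omega$.

#### 4.2.2 Proof outline of Theorem 4.1

The full proof is in Appendices B.1 and B.2. For $t\le N$, it rests on three observations.

1. **A short sketch suffices.** We store $2t+1$ linear checksums of each sequence over a field of characteristic two. Averaging computes the checksums of the input and reveals the mask. A sequence matches exactly when its checksums satisfy $t+1$ linear equations determined by the input. In that case they also determine the missing tokens.

2. **All sketches can be searched at once.** A random combination of these equations amounts to $\tilde O(1)$ parity tests, so a low-degree polynomial detects whether a sketch passes. Arrange the sketches in $R$ rows and $K$ columns, and pack each row into $\tilde O(t)$ weights by Chinese remaindering. We evaluate the polynomial on each packed row, add the results, and unpack only the sum. This costs $\tilde O(Rt+K)$, which is $\tilde O(\sqrt{tN})$ for suitable $R$ and $K$.

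3. **Parameter sharing removes the randomness.** One random combination may fail on some masks. However, there is a fixed list of $t$ combinations such that one of them succeeds on each input. Different positions run different trials with the same weights, and a second averaging layer collects the answers.

For $t>N$, even reading a whole sketch at one position is too expensive. We then distribute the decoding over the positions.

#### 4.2.3 Lower bound

The next theorem shows that the dependence on $t$ and $N$ is optimal.

**Theorem 4.2 (Lower bound).** Let $n\ge2\lceil\log N\rceil+2$. Suppose that a hardmax architecture with $W$ real parameters can $t$-complete every corpus over $\{1,2\}$. Then

$$W=\Omega\!\left(\sqrt{\frac{tN}{\log(nN)}}\right).$$

This holds even if correctness is required only at position $n$, and only on inputs with exactly one match.

By the last sentence, the factor $\sqrt t$ appears even in next-token prediction, with one binary label per sequence, once the context may be masked. In that setting the bottleneck is the identification of the sequence.

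**Remark 4.2 (Optimality in terms of bit counts).** The proof exhibits $2^{\Omega(tN)}$ corpora that require pairwise different models. Hence any kind of model needs $\Omega(tN)$ bits, while Theorem 4.1 uses $\tilde O(tN)$. In particular, its long weights are necessary, and its parameter count is nearly optimal among softmax Transformers of the same bit complexity.

### 4.3 Prediction with rejection

Theorem 4.1 makes no promise about inputs without a match. We can reject them by comparing the proposed completion with the corpus.

**Corollary 4.2 (Prediction with rejection).** Every corpus is $t$-completed with rejection by a Transformer with uniform attention, constant width and depth

$$\tilde O\!\left(\sqrt{tN}+\min\{N,\sqrt{nN}\}\right).$$

This construction stores the entire corpus, and the added term is necessary.

**Theorem 4.3 (Lower bound).** Let $n\ge2\lceil\log N\rceil+2$. Suppose that a hardmax architecture with $W$ real parameters can $t$-complete every corpus over $\{1,2\}$ with rejection. Then

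$$W=\Omega\!\left(\sqrt{\frac{tN}{\log(nN)}}+\min\left\{N,\sqrt{\frac{nN}{\log(nN)}}\right\}\right).$$

Membership in an $N$-element set has VC dimension at most $N$, so shattering does not yield the second term. We instead count behaviors on all $M=2^n$ unmasked inputs. The layer-by-layer method of Bartlett et al. (2019) and Kajitsuka & Sato (2025) bounds the logarithm of this count by $O(W^2\log(nM))$, which again gives only $\sqrt N$. Lemma B.3 reduces the coefficient of $\log M$ from $W^2$ to $W$.

We close with a question that our method leaves open. The matching test is linear because the locations of the blanks are known.

**Open Problem.** Suppose that any two training sequences differ in at least $2t+1$ positions. Do $\tilde O(\sqrt{tN})$ parameters suffice to correct any $t$ substitutions at unknown positions?

## 5 Conclusions

A Transformer can fill in any $t$ blanks in any of $N$ sequences with $\tilde O(\sqrt{tN})$ parameters, using attention only for averaging. Rejecting all other inputs adds $\tilde O(\min\{N,\sqrt{nN}\})$ parameters. Both counts are tight up to logarithmic factors for hardmax.

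These results concern representation and do not describe what training finds. They show that perfect accuracy on all short blanks does not by itself imply that a model can reproduce its training data or recognize it exactly.

## A Definition of Token Programs

We describe our networks as programs. All size parameters in the constructions are at most polynomial in $nN\omega$, so their logarithms are $\tilde O(1)$.

**Definition A.1 (Program).** A program is a fixed list of instructions, executed at all positions on a constant number of integer registers. Position $k$ starts with $y_k$, $k$ and zeros. An instruction replaces one register by one of the following:

1. an affine function of the registers, with integer coefficients;
2. its ReLU;
3. its **sum** over all positions.

The **cost** of a program is the larger of its length and the largest bit length of a coefficient.

**Lemma A.1.** A program of cost $T$ is computed by a constant-width Transformer of depth at most $T$ and bit complexity $O(T+\log n)$. Its attention layers are uniform, with one active layer per sum.

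*Proof.* Since $z=\sigma_R(z)-\sigma_R(-z)$, a feed-forward layer can add any affine function to the residual stream. It applies a ReLU to $z$ by adding $\sigma_R(-z)$. For a sum, uniform attention writes $n$ times the average into a spare zero coordinate. The feed-forward layer then moves this value into place and clears the spare coordinate. ∎

We use two identities throughout. For $\beta\in\{0,1\}$, $0\le v\le U$ and integers $z,a$,

$$\beta v=\sigma_R(v-U(1-\beta)),\qquad \mathbf 1[z\ge a]=\sigma_R(z-a+1)-\sigma_R(z-a).\tag{1}$$

A bit string is held as the binary expansion of a register. By the second identity, its bits can be read and removed from the most significant end, with $O(1)$ instructions each. Boolean circuits have fan-in two, and their size includes inputs and outputs.

**Lemma A.2 (Circuits).** A circuit of size $S$ can be evaluated at cost $O(S)$, without sums.

*Proof.* We may assume that all gates are NAND gates and that the nodes $1,\dots,S$ are in topological order. Let $v_j$ be the value of node $j$, and let $\mu_{jl}$ count the wires from $j$ to $l$. Before processing node $j$, we keep in one register

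$$\sum_{l\ge j}4^{S-l}\sum_{j'<j}\mu_{j'l}v_{j'}.$$

Each base-four digit is at most two. Remove the digit belonging to $j$. If $j$ is a gate, then $v_j=0$ exactly when this digit is two. If $j$ is an input, read $v_j$ from the input register. Adding $v_j\sum_l\mu_{jl}4^{S-l}$ restores the invariant. Output bits are added to another register with their place values. ∎

The next lemma uses the storage scheme of Vardi et al. (2022).

**Lemma A.3 (Tables).** One record of a fixed table with $M$ records of $b$ bits can be retrieved from its index at cost $\tilde O(\sqrt{Mb}+b)$, without sums.

*Proof.* Concatenate the records into words of $\lceil\sqrt{M/b}\rceil$ records each. There are at most $\sqrt{Mb}+1$ words, each of at most $\sqrt{Mb}+b$ bits. A circuit computes the indicator vector of the required word. Reading this vector and using the words as coefficients produces that word. A second circuit selects the record. ∎

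**Lemma A.4 (Outer products).** Suppose that each position $k$ holds $a^{(k)},b^{(k)}\in\{0,1\}^m$ and an index $\mu_k\in[m]$. At cost $\tilde O(m)$, each position $k$ obtains row $\mu_k$ of the integer matrix $\sum_l a^{(l)}(b^{(l)})^\top$.

*Proof.* Write $b^{(k)}$ as the digits of an integer $v$ in base $2^{\lceil\log(n+1)\rceil}$. For $j=1,\dots,m$, form $a^{(k)}_jv$ by (1) and sum over the positions. No carries occur, so the result encodes row $j$. Multiply it by $\mathbf 1[\mu_k=j]$ and add it to an accumulator. ∎

Our main programs make $\tilde O(1)$ calls to these lemmas and to Lemma C.1. Between calls, the data at a position are concatenated in one register and rearranged by Lemma A.2. The number of registers is therefore an absolute constant.

## B Proof of Main Results

### B.1 Sketches

Let $2^\lambda$ be the smallest power of two above $2n^2N^2\omega$, and let $\mathbb F=\mathbb F_{2^\lambda}$. We identify integers in $[0,2^\lambda)$ with field elements through their bits, and write $\alpha_k$ for the element corresponding to a position $k\in[n+t]$.

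We pad sequences with $t$ zeros. We also pad the mask to the $t$-element set

$$\bar E=E\cup\{n+|E|+1,\dots,n+t\}.$$

For a nonzero $\gamma\in\mathbb F$, the **sketch** $s(v)\in\mathbb F^{2t+1}$ of $v\in\mathbb F^{n+t}$ has entries

$$s_j(v)=\sum_k\gamma^kv_k\alpha_k^j\qquad(0\le j\le2t).$$

Vandermonde matrices are invertible, so a nonzero vector with at most $2t+1$ nonzero entries has a nonzero sketch. Define

$$\Lambda(z)=\prod_{k\in\bar E}(z-\alpha_k)=\sum_{l=0}^t\Lambda_lz^l,\qquad c_j(w)=\sum_{l=0}^t\Lambda_lw_{j+l}\quad(0\le j\le t).$$

**Lemma B.1.** There is a nonzero $\gamma$ with the following property. For every $t$-masked input $y$ that has a match, and every $i\in[N]$, the sequence $x^{(i)}$ matches $y$ if and only if

$$c_j\big(s(x^{(i)})-s(y)\big)=0\qquad\text{for all }0\le j\le t.\tag{2}$$

*Proof.* By the Cauchy–Binet formula,

$$\det\big(s_{a+b}(v)\big)_{a,b=0}^t=\sum_{|I|=t+1}\ \prod_{k\in I}\gamma^kv_k\prod_{\substack{k,l\in I\\k<l}}(\alpha_k-\alpha_l)^2.\tag{3}$$

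This vanishes if $v$ has at most $t$ nonzero entries. Now let $v$ be a difference of two training sequences that has more than $t$ nonzero entries. Among the $(t+1)$-subsets of its support, the first $t+1$ positions uniquely minimize $\sum_{k\in I}k$. Hence (3) is a nonzero polynomial in $\gamma$, of degree at most $n^2$. Since $|\mathbb F|>N^2n^2+1$, we can choose $\gamma\ne0$ so that (3) is nonzero for all such differences.

If $e$ is supported on $\bar E$, then

$$c_j(s(e))=\sum_k\gamma^ke_k\alpha_k^j\Lambda(\alpha_k)=0.$$

Taking $e=x^{(i)}-y$ shows that matches satisfy (2). The forms $c_0,\dots,c_t$ are independent because $\Lambda$ is monic. Their common kernel thus has dimension $t$, and consists exactly of the sketches of vectors supported on $\bar E$.

Conversely, suppose that (2) holds, and put $v=x^{(i)}-x^{(i(y))}$. Then $s(v)$ lies in this kernel, so $s(v)=s(e)$ for some $e$ supported on $\bar E$. The determinant (3) therefore vanishes. By the choice of $\gamma$, the vector $v$ has at most $t$ nonzero entries. Now $v-e$ has at most $2t$ nonzero entries and a zero sketch, so $v=e$. Hence $x^{(i)}$ agrees with $x^{(i(y))}$ at every visible position. ∎

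Fix this $\gamma$. We say that $i$ **passes the trial** $\rho\in\mathbb F$ on $y$ if

$$\sum_{j=0}^t\rho^j\,c_j\big(s(x^{(i)})-s(y)\big)=0.\tag{4}$$

Matching indices pass every trial.

**Lemma B.2.** There are $\rho_1,\dots,\rho_t\in\mathbb F$ such that, for every $t$-masked input with a match, at least one of these trials is passed only by matching indices.

*Proof.* Fix such an input. For each non-matching index, Lemma B.1 shows that the left side of (4) is a nonzero polynomial in $\rho$ of degree at most $t$. At most $Nt$ trials are therefore passed by some non-matching index.

There are at most $N(n+1)^t$ inputs with a match. For independent uniform trials, the probability that all $t$ fail on some input is at most

$$N(n+1)^t\left(\frac{Nt}{2^\lambda}\right)^t\le\left(\frac{2n^2N^2}{2^\lambda}\right)^t<1.\qquad∎$$

### B.2 Masked-token prediction setting: upper bound

Theorem 4.1 follows from Lemma A.1 and the next statement.

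**Theorem B.1.** There is a program of cost $\tilde O(\sqrt{tN})$ with the following behavior on every $t$-masked input $y$.

1. All positions obtain a common index $i\in[N]$.
2. Position $k$ obtains an integer $\hat x_k\in[0,2^\lambda)$, which equals $y_k$ if $k\notin E$.
3. If $y$ has a match, then $i=i(y)$ and $\hat x=x^{(i)}$.

If $t\le N$, the program contains two sums.

*Proof.* We first describe a **decoding circuit** $\mathcal D$, whose inputs are the sorted list $\bar E$ and two sketches $s(x)$ and $s(y)$. It outputs a flag indicating whether (2) holds for $x$. It also outputs the unique $e$ supported on $\bar E$ for which $s(e)$ and $s(x)-s(y)$ agree in their first $t$ entries. By Lemma D.1, it has size $\tilde O(t)$ and depth $\tilde O(1)$. If $x$ matches $y$, uniqueness gives $e=x-y$, so $e_k=x_k$ for $k\in E$.

**Case 1: $t\le N$.** Here operations of cost $\tilde O(t)$ are within budget.

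*Collecting the input.* Using a circuit of size $\tilde O(t)$, position $k$ computes its terms $\gamma^ky_k\alpha_k^j$ of $s(y)$. It also computes its terms, reduced modulo $p$, of the power sums in Lemma D.2. These are zero if $k\notin E$.

It puts each bit of the former terms, and each of the latter terms, into a separate digit of one integer. The base is the smallest power of two above $np$, so summing over the positions produces no carries. Reducing the digits modulo $2$ or $p$ gives every position $s(y)$ and the power sums. Lemma D.2 then gives it $\bar E$.

*Running the trials.* Position $k$ selects $\rho=\rho_{\min(k,t)}$ and computes the coefficients $u_0,\dots,u_{2t}$ of $\Lambda(z)\sum_{j=0}^t\rho^jz^j$. Equation (4) becomes

$$\sum_{j=0}^{2t}u_js_j(x^{(i)})=\sum_{j=0}^{2t}u_js_j(y).$$

This is a system of $\lambda$ affine equations over $\mathbb F_2$ in the bits of $s(x^{(i)})$. Let $b_i$ consist of these bits and a constant bit $1$, so its length is $m=(2t+1)\lambda+1$. The system says that $\langle a_\nu,b_i\rangle$ is odd for all $\nu\in[\lambda]$, for vectors $a_\nu\in\{0,1\}^m$ that a circuit of size $\tilde O(t)$ computes. Lemma C.1 returns the first passing index $i_k$, or $1$ if there is none, at cost $\tilde O(\sqrt{tN})$.

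*Combining the trials.* Each position $k\le t$ writes $i_k$ into the $k$-th digit of an integer, and the other positions contribute zero. After the second sum, every position computes $i=\max_{k\le t}i_k$. If $y$ has a match, then $i_k\le i(y)$ for every $k$, with equality for some $k$ by Lemma B.2. Hence $i=i(y)$.

*Decoding.* Every position retrieves $s(x^{(i)})$ by Lemma A.3, at cost $\tilde O(\sqrt{tN}+t)$, and evaluates $\mathcal D$. It outputs $e_k$ if $k\in E$ and $y_k$ otherwise.

**Case 2: $t>N$.** Consider an initially zero array of $t$ cells, each a vector of $\tilde O(N)$ counters. In an **exchange**, each position adds a binary vector to a cell of its choice and then reads a cell of its choice.

Arrange the array in rows of $\lceil\sqrt{t/N}\rceil$ cells. It becomes a matrix with both dimensions $\tilde O(\sqrt{tN})$. Each contribution is the outer product of a row indicator and a binary vector. By Lemma A.4, an exchange therefore costs $\tilde O(\sqrt{tN})$.

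*Listing the mask.* Put $\pi_h(k)=\lfloor k/2^h\rfloor$. For $h=\lceil\log(n+1)\rceil,\dots,0$, each masked position computes

$$r_h(k)=1+|\{l\in E:\pi_h(l)<\pi_h(k)\}|\in[t].$$

The initial value is $1$. Two masked positions share $r_{h+1}$ exactly when they share $\pi_{h+1}$. To obtain $r_h$, those with even $\pi_h(k)$ add one to cell $r_{h+1}(k)$ and keep their value. Those with odd $\pi_h(k)$ read that cell and add its content to their value.

Finally, each masked position writes the bits of $k$ to cell $r_0(k)$. Position $j\le t$ reads cell $j$, replacing zero by $n+j$. It now holds the $j$-th element of $\bar E$.

*Computing the sketch.* Let $g=\lceil\sqrt{2t+1}\rceil$. Every entry of $s(y)$ has the form

$$s_{j_1+gj_2}(y)=\sum_k\big(\gamma^ky_k\alpha_k^{j_1}\big)\,\alpha_k^{gj_2}\qquad(0\le j_1,j_2<g).$$

Let $a^{(k)}$ and $b^{(k)}$ list the bits of the $g$ first factors and the $g$ second factors, respectively. Field multiplication is $\mathbb F_2$-bilinear, so each entry is a linear function, modulo two, of one $\lambda\times\lambda$ block of $\sum_ka^{(k)}(b^{(k)})^\top$. With $3\lambda$ calls to Lemma A.4, we distribute $s(y)$ over the first $t$ positions, at most three entries each. This costs $\tilde O(\sqrt t)$.

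*Decoding all candidates.* We evaluate $\mathcal D$ for all $N$ training sequences together, so each node carries an $N$-bit vector. Divide the nodes into $\tilde O(1)$ batches of at most $t$ nodes, such that gates depend only on earlier batches. This is possible by the size and depth of $\mathcal D$. Position $j$ is responsible for node $j$ of each batch and holds $\tilde O(N)$ bits in total.

Input nodes for $\bar E$ and $s(y)$ are assigned to the positions already holding those bits, which repeat them $N$ times. The vectors for the stored sketches come from a table with $\tilde O(t)$ records of $N$ bits.

Any position can fetch the vector of an evaluated node of its choice with one exchange per batch: the responsible positions write their vectors, and it reads the appropriate cell. To evaluate a batch, each responsible position looks up the names of its two predecessors in a table, fetches their vectors, and applies the gate coordinatewise.

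At the end, all positions fetch the flag vector and let $i$ be its first nonzero coordinate, or $1$ if there is none. Each masked position looks up and fetches the $\lambda$ output nodes for element $r_0(k)$ of $\bar E$, and outputs their $i$-th coordinates as an integer. Visible positions output $y_k$. Correctness follows from Lemma B.1. We have used $\tilde O(1)$ exchanges, lookups and circuits, each of cost $\tilde O(\sqrt{tN})$. ∎

*Proof of Corollary 4.1.* The weights depend on the corpus only through $\gamma$, the $t$ trials and the $N$ sketches. Choose the first valid $\gamma$ and list of trials in a fixed order. Condition on all sequences except $x^{(i)}$, and on the randomness of the procedure.

The weights are now determined by $\gamma$, the trials and $s(x^{(i)})$, which together are $3t+2$ field elements. The output therefore lies in a fixed set of at most $2^{(3t+2)\lambda}$ sequences. This set contains $x^{(i)}$ with probability at most $2^{(3t+2)\lambda-h}$. Summing over $i$ proves the claim. ∎

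### B.3 Prediction with rejection: upper bound

*Proof of Corollary 4.2.* Run the program of Theorem B.1. Since $\hat x$ agrees with $y$ at visible positions, $\hat x=x^{(i)}$ holds if and only if $y$ has a match. It suffices to give every position an integer $\Delta$ that vanishes exactly in this case. The output is then $\hat x_k$ times the bit $\sigma_R(1-\sigma_R(\Delta)-\sigma_R(-\Delta))$. We use the cheaper of two methods.

In the first, position $k$ retrieves $x^{(i)}_k$ from a table of all $nN$ tokens, at cost $\tilde O(\sqrt{nN})$. One sum counts the positions where it differs from $\hat x_k$.

In the second, position $k$ computes $2^{\lambda k}\hat x_k$. It starts from $v=\hat x_k$ and, for each bit $\beta_j$ of $k=\sum_j\beta_j2^j$, replaces $v$ by $v+(2^{\lambda2^j}-1)\beta_jv$. One sum then gives $\sum_k2^{\lambda k}\hat x_k$. From this we subtract

$$\sum_{i'=1}^N\mathbf 1[i=i']\sum_k2^{\lambda k}x_k^{(i')},$$

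where the inner sums are coefficients. This takes $O(N+\log n)$ instructions, with coefficients of $\tilde O(n)$ bits. Each instruction adds one block. ∎

### B.4 Lower bounds

**Lemma B.3.** Fix a hardmax architecture with $W$ parameters, inputs $y^1,\dots,y^M$ and a number $c$. The number of sign vectors of $(\mathcal N_\theta(y^a)_n-c)_{a\in[M]}$, as $\theta$ ranges over $\mathbb R^W$, is at most

$$M^W(nW)^{O(W^2)}.$$

*Proof.* On one input, the computation consists of $2L+1$ rounds of sign tests. Attention layers test differences of scores, feed-forward layers test preactivations, and the last round tests the output minus $c$.

Given the earlier outcomes, a round tests a fixed list of at most $n^3W$ polynomials in $\theta$. Each block raises the degree of the hidden states by at most four, so all tested polynomials have degree at most $D=8L+2$. We call these polynomials and their signs the **transcript**. Applying Lemma D.3 round by round, any $W$ inputs have at most

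$$(8en^3WD)^{W(2L+1)}\tag{5}$$

joint transcripts.

We now reduce from $M$ inputs to $W$ inputs by adapting a standard argument on sign conditions (Basu et al., 2006, Chapter 13). Let $\Theta$ contain one parameter vector for each attained sign vector. For every polynomial $P$ tested at some $\theta\in\Theta$, introduce two **shifts**, $P-\varepsilon_P^+$ and $P+\varepsilon_P^-$. Take the positive numbers $\varepsilon_P^\pm$ smaller than all nonzero values of $|P|$ on $\Theta$. On $\Theta$, the shifts do not vanish, and their signs determine the sign of $P$.

The image of a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ has measure zero. We can therefore choose these numbers so that no $W+1$ shifts have a common zero.

Fix $\theta\in\Theta$, and let $\mathcal S(\theta)$ be the set of shifts of polynomials in its $M$ transcripts. Let $C$ be the closed set on which every member of $\mathcal S(\theta)$ either vanishes or has the same sign as at $\theta$. Choose a maximal subset $J\subseteq\mathcal S(\theta)$ whose common zero set meets $C$. Then $|J|\le W$. Let $\Gamma$ be a connected component of this zero set that meets $C$.

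By maximality, no member of $\mathcal S(\theta)\setminus J$ vanishes anywhere on $\Gamma\cap C$. Hence $\Gamma\cap C$ is both open and closed in $\Gamma$, and so equals $\Gamma$. Every member of $\mathcal S(\theta)\setminus J$ thus has the same sign throughout $\Gamma$ as at $\theta$.

We claim that the set $J$, its signs at $\theta$, and $\Gamma$ together determine $\theta\in\Theta$. Suppose that distinct $\theta,\theta'\in\Theta$ share these data. Their transcripts differ on some input. In the first round where they differ, they test the same polynomials, so some shift in $\mathcal S(\theta)\cap\mathcal S(\theta')$ has different signs at $\theta$ and $\theta'$. It cannot belong to $J$, where the signs agree. But then both signs equal its sign on $\Gamma$, a contradiction.

It remains to count these data. The members of $J$ come from the transcripts of $\theta$ on at most $W$ inputs. There are at most $M^W$ choices of these inputs, and (5) bounds the number of their joint transcripts. Given the transcripts, there are at most $(4(2L+1)n^3W^2+1)^W$ choices of $J$ with signs. Lemma D.3 leaves at most $(2D)^W$ choices of $\Gamma$. Multiplying these bounds and using $L\le W$ proves the lemma. ∎

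*Proof of Theorem 4.2.* Put $b=\lceil\log N\rceil$, $N'=\lfloor N/2\rfloor$ and $t'=\min\{t,n-b-1\}\ge t/2$. Choose distinct identifiers $\mathrm{id}_j\in\{1,2\}^b$. For a matrix $G\in\{1,2\}^{N'\times t'}$, form the corpus containing

$$(\mathrm{id}_j,\ G_{j,:},\ 1,\dots,1,\ 1)\quad\text{and}\quad(\mathrm{id}_j,\ 3-G_{j,:},\ 1,\dots,1,\ 2)\qquad(j\in[N']).$$

If $N$ is odd, add a sequence with an unused identifier.

Let $y^{j,l}$ show $\mathrm{id}_j$, the filler, and the symbol $1$ at place $l$ of the second block. Mask the rest of that block and position $n$. This input has $t'$ masks and does not depend on $G$. It has exactly one match, whose last token is $G_{j,l}$.

These $M=t'N'$ inputs therefore attain $2^M$ sign vectors with $c=3/2$. Lemma B.3 gives

$$M\le W\log M+O(W^2\log(nW)).$$

We may assume $W\le tN$, in which case the right side is $O(W^2\log(nN))$. ∎

*Proof of Theorem 4.3.* The first term comes from Theorem 4.2. For the second, take all $M=2^n$ inputs in $\{1,2\}^n$, and let the corpus range over their $N$-element subsets. The output at position $n$ exceeds $1/2$ exactly on the corpus. There are thus at least

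$$\binom{2^n}{N}\ge(2^n/N)^N\ge2^{nN/2}$$

sign vectors. Lemma B.3 yields

$$nN/2\le nW+O(W^2\log(nW)).$$

Either $W\ge N/4$, or $nN=O(W^2\log(nN))$. ∎

## C Searching with Feed-Forward Networks

**Lemma C.1.** Fix $b_1,\dots,b_N\in\{0,1\}^m$. Given $a_1,\dots,a_\lambda\in\{0,1\}^m$, say that $i$ passes if every integer $\langle a_\nu,b_i\rangle$ is odd. There is a program without sums, of cost $\tilde O(\sqrt{mN}+m)$, that maps $a_1,\dots,a_\lambda$ to the first passing index, or to $1$ if there is none.

*Proof.* Let $R=\lceil\sqrt{N/m}\rceil$ and $K=\lceil N/R\rceil$. Arrange the vectors row by row as $b_{r,l}$, with $r\in[R]$ and $l\in[K]$. Unused places hold zero vectors, which never pass. We first show how to count, for a given $h\in[R]$, the failing entries in the first $h$ rows of each column.

**Stage I: Counting with a polynomial.** Entry $(r,l)$ passes exactly when the integer

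$$z_{r,l}=\prod_{\nu=1}^\lambda\langle a_\nu,b_{r,l}\rangle\in[0,m^\lambda]$$

is odd. Put $\kappa=\lceil\log(R+1)\rceil$ and $P(z)=(1+z^\kappa)^\kappa$. Modulo $2^\kappa$, the value $P(z)$ is $1$ for even $z$ and $0$ for odd $z$. Since $h<2^\kappa$, the required count is the residue modulo $2^\kappa$ of

$$T_l=\sum_{r\le h}P(z_{r,l}).$$

We have $0\le T_l\le U:=RP(m^\lambda)$ and $\log U=\tilde O(1)$.

**Stage II: Evaluating all columns together.** Let $p_l$ be the smallest power of the $l$-th prime that exceeds $U$. Each $p_l$ has $\tilde O(1)$ bits, so $Q=\prod_lp_l$ has $\tilde O(K)$ bits. By the Chinese remainder theorem, there are integers $\theta_{r,j}\in[0,Q)$ with $\theta_{r,j}\equiv(b_{r,l})_j\pmod{p_l}$ for every $l$. Define

$$Z_r=\prod_{\nu=1}^\lambda\sum_{j=1}^ma_{\nu,j}\theta_{r,j},\qquad T=\sum_{r\le h}P(Z_r).$$

Then $Z_r\equiv z_{r,l}\pmod{p_l}$. Since $T_l<p_l$, it follows that $T\bmod p_l=T_l$.

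Our programs have no instruction for multiplying two registers. They can nevertheless multiply a register $v$ by one factor of $Z_r$, because

$$v\sum_ja_{\nu,j}\theta_{r,j}=\sum_j\theta_{r,j}\,(a_{\nu,j}v).$$

The $\theta_{r,j}$ are coefficients, and (1) supplies the products with bits. Reading the bits from a copy of the input, we can therefore multiply by $Z_r$ in $O(\lambda m)$ instructions.

Doing this $\kappa$ times and adding the original register multiplies it by $1+Z_r^\kappa$. Repeating that operation $\kappa$ times multiplies it by $P(Z_r)$. We start row $r$ from $v=\mathbf 1[h\ge r]$ and accumulate the results. This computes $T$ in $O(R\kappa^2\lambda m)$ instructions on a constant number of registers.

All these intermediate products and sums lie between $0$ and $RP((mQ)^\lambda)$. This bound has $B=\tilde O(K)$ bits and serves as the constant in (1).

**Stage III: Extracting the residues.** Choose $w=\tilde O(1)$ with $2^w>B\max_lp_l$. Read the bits of $T=\sum_{j<B}\beta_j2^j$ and accumulate

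$$\sum_{j<B}\beta_j\sum_{l=1}^K(2^j\bmod p_l)\,2^{w(l-1)}.$$

Each inner sum is a coefficient of $\tilde O(K)$ bits. There are no carries in base $2^w$, and the $l$-th digit is congruent to $T$ modulo $p_l$. A circuit of size $\tilde O(K)$ reduces each digit first modulo $p_l$ and then modulo $2^\kappa$. This gives all the counts.

**Finding the index.** The first $h$ rows contain a passing entry exactly when some count is below $h$. Binary search finds the smallest such $h$, or detects that none exists, with $O(\log(2R))$ repetitions of the above. For this $h$, the first column with count below $h$ contains the first passing entry. The total cost is $\tilde O(Rm+K)=\tilde O(\sqrt{mN}+m)$. ∎

## D Technical Lemmas

**Lemma D.1 (Fast polynomial arithmetic).** Over $\mathbb F$, or over a prime field of size $O(n)$, each of the following tasks has Boolean circuits of size $\tilde O(m)$ and depth $\tilde O(1)$:

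1. multiplying two polynomials of degree at most $m$;
2. expanding $A(z)=\prod_{l=1}^m(z-a_l)$;
3. evaluating a polynomial of degree below $m$ at $a_1,\dots,a_m$;
4. recovering $e_1,\dots,e_m$ from distinct nodes $a_1,\dots,a_m$ and the values $w_j=\sum_le_la_l^j$ for $0\le j<m$, where $0^0=1$.

*Proof.* These results are classical. A field operation has circuits of size $\tilde O(1)$. Task 1 reduces by Kronecker substitution to integer multiplication, which has circuits of quasilinear size and logarithmic depth (Schönhage & Strassen, 1971).

The product and remainder trees for tasks 2 and 3 use $O(\log^2m)$ rounds of polynomial multiplications and additions, each of total degree $O(m)$ (von zur Gathen & Gerhard, 2013, Chapters 9–10). All divisors are monic, so there is no branching.

For task 4, which is treated by Kaltofen & Lakshman (1988), let $F$ be the polynomial part of $A(z)\sum_{j<m}w_jz^{-j-1}$. Expanding $1/(z-a_l)$ in powers of $1/z$ gives $F=\sum_le_lA(z)/(z-a_l)$. Hence $e_l=F(a_l)/A'(a_l)$, and tasks 1–3 suffice. ∎

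**Lemma D.2 (Recovering the mask).** Let $p$ be a prime in $(3n+1,6n+2]$, let $h_0=\lceil\log(n+1)\rceil$, and put $\pi_h(k)=\lfloor k/2^h\rfloor$. A circuit of size $\tilde O(t)$ recovers any $E\subseteq[n]$ with $|E|\le t$, as a sorted list, from the power sums

$$\sum_{k\in E}\pi_h(k)^j\bmod p\qquad(0\le h<h_0,\ 0\le j<2t).$$

*Proof.* Start from $\pi_{h_0}(E)\subseteq\{0\}$. Each element $a$ of the list at level $h+1$ gives two candidates, $2a$ and $2a+1$, at level $h$. There are at most $2t$ candidates, all at most $n+1$. Fill each unused slot $l\in[2t]$ with the node $n+1+l$, so that we have $2t$ nodes that are distinct modulo $p$.

Task 4 of Lemma D.1 recovers the multiplicity of each node among the values $\pi_h(k)$, $k\in E$. These multiplicities are below $p$, so the nonzero ones identify $\pi_h(E)$. A sorting network (Batcher, 1968) of size $\tilde O(t)$ moves those nodes to the front in order. After $h_0$ levels we obtain $\pi_0(E)=E$. ∎

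**Lemma D.3 (Goldberg & Jerrum, 1995; Milnor, 1964).** Consider $m$ real polynomials of degree at most $D\ge1$ in $W$ variables. If $m\ge W$, they attain at most $(8emD/W)^W$ sign vectors in $\{-1,0,1\}^m$. For any $m$, their common zero set has at most $D(2D-1)^{W-1}$ connected components.
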